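# Two Gaussian Layers Are Optimal for Multi-Layer Estimation in Rotationally Invariant Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well an i.i.d. signal can be recovered from the noisy output of a multi-layer network with rotationally invariant weights, when the network itself may be chosen. The prior, the output channel and the number of outputs are fixed. The depth, the hidden widths, the spectra and the Lipschitz activations are free. We show that the optimal mean squared error equals that of a scalar Gaussian channel which carries the whole information budget of the outputs. No estimator does better in any network, and approximate message passing (AMP) comes arbitrarily close in a network with two i.i.d. Gaussian layers and one monotone activation. This network and its AMP decoder reach Shannon's limit for Gaussian signals and for the almost lossless transmission of discrete signals, with no spatial coupling and no outer code. The lower bound follows from a general decoupling theorem, which derives Gaussian posterior channels from rotational invariance.

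## I. Introduction

A signal $\boldsymbol x=\boldsymbol x^{(1)}\in\mathbb R^n$ is passed through the $L$-layer network
$$
\boldsymbol g^{(\ell)}=\boldsymbol A_\ell\boldsymbol x^{(\ell)},\qquad \boldsymbol x^{(\ell+1)}=q_\ell(\boldsymbol g^{(\ell)},\boldsymbol\epsilon^{(\ell+1)}),\qquad 1\le\ell\le L. \tag{1}
$$
The matrices $\boldsymbol A_\ell\in\mathbb R^{n_{\ell+1}\times n_\ell}$ and the entrywise maps $q_\ell$ are known, and the noise vectors are not. One observes $\boldsymbol y=\boldsymbol x^{(L+1)}\in\mathbb R^m$ and estimates $\boldsymbol x$. For rotationally invariant weights, Xu, Hou, Liang and Mondelli [1] introduced the ML-RI-GAMP algorithm and computed its error by state evolution. For Gaussian weights it reduces to ML-AMP [2], [3], and ML-VAMP [4] is an alternative based on singular value decompositions. These works give the error in a prescribed network. We ask which network is best. How much can be gained from depth, from non-Gaussian spectra and from the activations, and how much of that gain is available to an efficient algorithm?

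For one layer, Ma, Xu and Maleki [5] optimized the spectrum for a given nonlinearity. Known designs that bring AMP to an information-theoretic limit use structure which is absent from (1). They rely on spatially coupled matrices [6], [7], on sparse superposition codes with sections and a power allocation [8], [9], or on an outer code with a matched transfer curve [10]. Unstructured nonlinear random encoders go back to Sourlas [11], and the replica analysis of [12] finds that they reach Shannon's limit under Bayes-optimal decoding. That analysis does not supply an efficient decoder.

In this paper, we solve the design problem for every prior with finite variance and for a broad class of memoryless output channels. Let $I(\gamma)$ and $\mathrm{mmse}(\gamma)$ be the mutual information and the minimum mean squared error of one signal entry in Gaussian noise at signal-to-noise ratio (SNR) $\gamma$. Let $m/n\to\delta$, and let $C$ be the mutual information of the output channel under a standard Gaussian input. The optimal error is
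$$
\mathrm{mmse}(\gamma^*),\qquad \gamma^*=\sup\{\gamma\ge 0: I(\gamma)\le\delta C\}. \tag{2}
$$
It is approached by ML-RI-GAMP with two Gaussian layers. Further layers, other spectra and unlimited computation give no improvement. For comparison, a random spherical code of rate $\delta C$ acts as a Gaussian channel of SNR $e^{2\delta C}-1$ [13]. When $C>0$, this is smaller than $\gamma^*$ for every unit-power prior other than $\mathcal N(0,1)$.

Our construction borrows two ideas. The first is to describe a vector by its largest random projections [14], [15]. The second is successive decoding along matched curves [8]–[10]. A single activation performs both tasks, and the estimates that AMP passes forward serve as side information in the sense of Wyner and Ziv [16]. For the lower bound, we prove a form of the decoupling principle of Guo and Verdú [17]. In multi-layer models, this principle is usually approached through the replica formula [18], which is proved for Gaussian weights in [19]. We instead obtain it from symmetry, using pinning [20] and Hellinger transforms [21].

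## II. The two-layer network and its decoder

Take $L=2$, and let $\boldsymbol A_\ell$ have i.i.d. $\mathcal N(0,1/n_\ell)$ entries, with $n_2/n\to\delta_1$ and $m/n_2\to\delta_2=\delta/\delta_1$.

The activation is built from a *profile*. This is a nonincreasing Lipschitz function $\psi:[0,\infty)\to[0,\infty)$ which vanishes on some interval $[\bar\gamma,\infty)$ and whose tail energy
$$
e(\xi)=\int_\xi^\infty\psi(u)^2\,du
$$
satisfies $0<e(0)<1$. Let $\bar\Phi$ be the standard Gaussian tail function. For a large parameter $\tau$, set
$$
\rho=e^{-\tau^2/2},\qquad \delta_1=\frac1{\rho\tau^2},\qquad q_1(g)=c+\frac1{\sqrt\rho}\,\psi\!\left(\frac{\bar\Phi(g)}{\rho}\right). \tag{3}
$$
If $G\sim\mathcal N(0,1)$ and $\rho\bar\gamma<1$, then $\mathbb E(q_1(G)-c)^2=e(0)<1$. We can therefore fix $c>0$ by requiring $\mathbb E\,q_1(G)^2=1$. The activation is bounded, Lipschitz and nondecreasing. It differs from $c$ on at most a fraction $\rho\bar\gamma$ of the hidden units, which we call *active*.

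The decoder is the Gaussian case of ML-RI-GAMP, with denoisers that use only the latest iterates. We write $\langle\cdot\rangle$ for the average of the entries of a vector.

> **Algorithm 1.** Start from $\boldsymbol x_0^{(\ell)}=0$ and $\boldsymbol s_0^{(\ell)}=0$. For $t=0,1,\dots$:
>
> 1. $\hat{\boldsymbol x}_t^{(1)}=f_t^{(1)}(\boldsymbol x_t^{(1)})$ and $\boldsymbol r_t^{(1)}=\boldsymbol A_1\hat{\boldsymbol x}_t^{(1)}-\langle\partial_xf_t^{(1)}\rangle\boldsymbol s_t^{(1)}$.
> 2. $\hat{\boldsymbol x}_t^{(2)}=f_t^{(2)}(\boldsymbol x_t^{(2)},\boldsymbol r_t^{(1)})$ and $\boldsymbol r_t^{(2)}=\boldsymbol A_2\hat{\boldsymbol x}_t^{(2)}-\langle\partial_xf_t^{(2)}\rangle\boldsymbol s_t^{(2)}$.
> 3. $\boldsymbol s_{t+1}^{(1)}=h_{t+1}^{(1)}(\boldsymbol r_t^{(1)},\boldsymbol x_t^{(2)})$ and $\boldsymbol s_{t+1}^{(2)}=h_{t+1}^{(2)}(\boldsymbol r_t^{(2)},\boldsymbol y)$.
> 4. $\boldsymbol x_{t+1}^{(\ell)}=\boldsymbol A_\ell^T\boldsymbol s_{t+1}^{(\ell)}-\delta_\ell\langle\partial_rh_{t+1}^{(\ell)}\rangle\hat{\boldsymbol x}_t^{(\ell)}$ for $\ell=1,2$.

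Each denoiser acts entrywise and is a constant plus a smooth, compactly supported function.

The state evolution replaces each vector by a scalar random variable, written with the corresponding capital letter. Let $X^{(1)}=X$ follow the prior, let $X^{(2)}=q_1(G^{(1)})$, and let $Y$ be the channel output for the input $G^{(2)}$. The variables $\hat X_t^{(\ell)}$ and $S_{t+1}^{(\ell)}$ are obtained by applying the denoisers. The pair $(G^{(\ell)},R_t^{(\ell)})$ is centered Gaussian, with the same second moments as $(X^{(\ell)},\hat X_t^{(\ell)})$. Finally, $X_0^{(\ell)}=0$ and
$$
X_{t+1}^{(\ell)}=\delta_\ell\,\mathbb E[\partial_gS_{t+1}^{(\ell)}]\,X^{(\ell)}+\big(\delta_\ell\,\mathbb E[(S_{t+1}^{(\ell)})^2]\big)^{1/2}Z_{t+1}^{(\ell)}, \tag{4}
$$
where $Z_{t+1}^{(\ell)}$ is an independent standard Gaussian and $\partial_g$ is the derivative in $G^{(\ell)}$. For Lipschitz output channels and every fixed $t$,
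$$
\tfrac1n\|\boldsymbol x-\hat{\boldsymbol x}_t^{(1)}\|^2\to\mathbb E(X-\hat X_t^{(1)})^2\quad\text{in probability}. \tag{5}
$$
This is the Gaussian case of [1, Theorem 1]; see also [3, Theorem 1 and Section 4.2], where covariances may be singular. Appendix A extends (5) to all the channels considered below.

## III. The optimal error over all networks

### A. Model assumptions

The entries of $\boldsymbol x$ are i.i.d. copies of a non-constant variable $X\sim P_X$ with $\mathbb EX^2=1$. Logarithms are natural, and $Z,Z'$ denote independent standard Gaussians. Set
$$
I(\gamma)=I(X;\sqrt\gamma X+Z),\qquad \mathrm{mmse}(\gamma)=\mathbb E\,\mathrm{Var}(X\mid\sqrt\gamma X+Z),\qquad \mathrm{mmse}(\infty)=0 .
$$

The last map $q_L$ is a fixed memoryless *output channel* of the form
$$
Y=\varphi(G+\sigma Z,\epsilon), \tag{6}
$$
where $\sigma>0$, $\epsilon$ is independent and uniform on $[0,1]$, and $\varphi$ is any real Borel function. This covers Gaussian noise, noisy quantization and noisy phase retrieval. We put $C=I(G;Y)$ for $G\sim\mathcal N(0,1)$, and we assume $m/n\to\delta\in(0,\infty)$.

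A sequence of networks of fixed depth $L\ge1$ is *admissible* if the following hold.

1. The matrices are independent, and each has a law that is invariant under left and right multiplication by orthogonal matrices. Their operator norms are bounded by a constant with probability tending to one.
2. The maps $q_1,\dots,q_{L-1}$ do not depend on $n$ and are Lipschitz in their first argument, uniformly in the second. The signal, the matrices and the noise vectors are mutually independent.
3. The channel input has unit power: $\mathbb E\big|\frac1m\|\boldsymbol g^{(L)}\|^2-1\big|\to0$.

### B. Main result

**Theorem 1.** *Fix $P_X$, the channel (6) and $\delta$, and define $\gamma^*\in[0,\infty]$ by (2).*

*(a) For every admissible sequence of networks and all estimators $\hat{\boldsymbol x}(\boldsymbol y,\boldsymbol A_1,\dots,\boldsymbol A_L)$,*
$$
\liminf_{n\to\infty}\tfrac1n\,\mathbb E\|\boldsymbol x-\hat{\boldsymbol x}\|^2\ge\mathrm{mmse}(\gamma^*).
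$$

*(b) For every $\varepsilon>0$, there exist a profile $\psi$, a parameter $\tau$, denoisers and an iteration count $t$, none depending on $n$, such that the network (3) is admissible and Algorithm 1 satisfies*
$$
\lim_{n\to\infty}\tfrac1n\|\boldsymbol x-\hat{\boldsymbol x}_t^{(1)}\|^2\le\mathrm{mmse}(\gamma^*)+\varepsilon ,
$$
*where the limit holds in probability and in expectation.*

Encoding and decoding in part (b) take $O(n^2)$ operations, with a constant that depends on $\varepsilon$.

Let $D_X(\cdot)$ be the distortion-rate function of $X$ under squared error. Shannon's limit for the budget $\delta C$ is $D_X(\delta C)$. The next result determines when the networks (1) can reach it.

**Corollary 1.** *If $X$ is discrete with entropy at most $\delta C$, then $\mathrm{mmse}(\gamma^*)=0$. If $0<\gamma^*<\infty$, then $\mathrm{mmse}(\gamma^*)\ge D_X(\delta C)$, with equality if and only if $X$ is Gaussian.*

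Thus, in lossy estimation of a non-Gaussian signal, part (a) is strictly stronger than the classical converse. The gap is the cost of rotating the signal before encoding it.

### C. Proof sketch

Give a hidden unit with pre-activation $g$ the *rank* $\xi=\bar\Phi(g)/\rho$. The decoder detects the active units in order of rank. Suppose that it has found those of rank at most $\xi$. They provide an observation of the signal at SNR $\xi$, so the forward estimate of each pre-activation has error $\mathrm{mmse}(\xi)$. The undetected units have energy $e(\xi)$, and the strength of the backward message is $\delta\,\mathsf F(e(\xi))$, where $\mathsf F$ is a Fisher information of the output channel. As $\tau\to\infty$, the next units are detected whenever
$$
\delta\,\mathsf F(e(\xi))\,\psi(\xi)^2>\mathrm{mmse}(\xi). \tag{7}
$$
Since $\psi^2=-e'$ and $\int_0^1\mathsf F=2C$, the left side can have any total integral below $2\delta C$. The right side integrates to $2I(\gamma)$ over $[0,\gamma]$. Hence a suitable profile carries the decoder to any $\gamma<\gamma^*$. Appendix A gives the proof.

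For the lower bound, we reveal at most $\sqrt n$ entries of the signal, so that the posterior of any fixed number of other entries factorizes. The statistical experiment on those entries is also rotationally invariant. As in Maxwell's characterization of the normal law, the two properties force each factor to be a Gaussian channel. This statement is Theorem 2 in Appendix B, and it is proved in Appendix C. Appendix D shows that the SNR of the Gaussian channel is at most $\gamma^*$.

## IV. Examples

The numbers in this section are evaluations of formulas, not simulations.

*Gaussian noise.* If $Y=G+\sigma Z$, then $C=\frac12\log(1+\sigma^{-2})$ is the channel capacity and $\mathsf F(v)=1/(\sigma^2+v)$. For $X\sim\mathcal N(0,1)$, the optimal error is $(1+\sigma^{-2})^{-\delta}$. The profile of Appendix A is, before smoothing, proportional to $(1+\xi)^{-(1+a/\delta)/2}$ on $[0,\bar\gamma)$, with $a$ slightly larger than one. If $\bar\Phi(g_0)=\rho$, then $\bar\Phi(g_0+u/\tau)/\rho\to e^{-u}$. The activation is therefore asymptotically a power of the logistic function $1/(1+e^{-u})$, with a large bias and a truncated lower tail.

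At the noise level $\sigma=0.2$ used in [1], a Rademacher signal is recovered with arbitrarily small bit error rate once $\delta\ge\log2/C\approx0.4255$. With $\delta=2.6$, the optimal error for a Gaussian signal is $26^{-2.6}\approx2.1\cdot10^{-4}$.

*One layer does not suffice.* Take $L=1$ and Gaussian noise. Each column of $\boldsymbol A_1$ has the law of $\boldsymbol A_1\boldsymbol x/\|\boldsymbol x\|$ given $\boldsymbol x\neq0$, so its squared norm tends to $\delta$. Revealing all signal entries but one shows that the limiting error is at least $\mathrm{mmse}(\delta/\sigma^2)$, whatever the spectrum. This is positive for a Rademacher signal, and it equals $1/66$ in the Gaussian example above.

*Other channels.* For a discrete memoryless channel, let $\varphi$ quantize $G+\sigma Z$ to a capacity-achieving input and then apply the channel. As $\sigma\to0$, the conditional entropy of that input given $G$ vanishes, so $C$ tends to the capacity. With a Rademacher prior, Theorem 1(b) thus gives arbitrarily small bit error rate at every rate below capacity. For phase retrieval, AMP can remain at an uninformative fixed point [1]. Here the offset $c$ in (3) makes the first forward estimate informative, so no special initialization is needed.

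## V. Concluding remarks

We have determined the smallest estimation error over all admissible rotationally invariant networks, and shown that two Gaussian layers with an AMP decoder approach it. The result is asymptotic: $n\to\infty$ first, and the hidden width ratio $\delta_1$ of our construction diverges as $\varepsilon\to0$. We do not know whether more layers or other spectra can reduce the width needed for a given $\varepsilon$.

## References

[1] Y. Xu, T. Hou, S. Liang, and M. Mondelli, "Approximate message passing for multi-layer estimation in rotationally invariant models," arXiv:2212.01572, 2022.

[2] A. Manoel, F. Krzakala, M. Mézard, and L. Zdeborová, "Multi-layer generalized linear estimation," *IEEE ISIT*, 2017.

[3] C. Gerbelot and R. Berthier, "Graph-based approximate message passing iterations," *Inf. Inference*, 2023; arXiv:2109.11905.

[4] P. Pandit, M. Sahraee-Ardakan, S. Rangan, P. Schniter, and A. K. Fletcher, "Inference with deep generative priors in high dimensions," *IEEE J. Sel. Areas Inf. Theory*, 2020.

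[5] J. Ma, J. Xu, and A. Maleki, "Towards designing optimal sensing matrices for generalized linear inverse problems," *IEEE Trans. Inf. Theory*, 2024.

[6] D. L. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inf. Theory*, 2013.

[7] C. Rush, K. Hsieh, and R. Venkataramanan, "Capacity-achieving spatially coupled sparse superposition codes with AMP decoding," *IEEE Trans. Inf. Theory*, 2021.

[8] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for $R<C$," *IEEE Trans. Inf. Theory*, 2014.

[9] C. Rush, A. Greig, and R. Venkataramanan, "Capacity-achieving sparse superposition codes via approximate message passing decoding," *IEEE Trans. Inf. Theory*, 2017.

[10] S. Liang, C. Liang, J. Ma, and L. Ping, "Compressed coding, AMP based decoding and analog spatial coupling," arXiv:2002.04808, 2020.

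[11] N. Sourlas, "Spin-glass models as error-correcting codes," *Nature*, 1989.

[12] A. Bereyhi, B. Loureiro, F. Krzakala, R. R. Müller, and H. Schulz-Baldes, "Bayesian inference with nonlinear generative models: Comments on secure learning," arXiv:2201.09986, 2022.

[13] A. Kipnis and G. Reeves, "Gaussian approximation of quantization error for estimation from compressed data," *IEEE Trans. Inf. Theory*, 2021.

[14] R. Venkataramanan, T. Sarkar, and S. Tatikonda, "Lossy compression via sparse linear regression: Computationally efficient encoding and decoding," *IEEE Trans. Inf. Theory*, 2014.

[15] A. No and T. Weissman, "Rateless lossy compression via the extremes," *IEEE Trans. Inf. Theory*, 2016.

[16] A. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, 1976.

[17] D. Guo and S. Verdú, "Randomly spread CDMA: Asymptotics via statistical physics," *IEEE Trans. Inf. Theory*, 2005.

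[18] M. Gabrié et al., "Entropy and mutual information in models of deep neural networks," *NeurIPS*, 2018.

[19] H.-B. Chen and J. Xia, "Limiting free energy of multi-layer generalized linear models," arXiv preprint, 2021.

[20] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[21] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[22] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[23] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, 2011.

[24] D. Aldous, "Exchangeability and related topics," *École d'Été de Probabilités de Saint-Flour XIII*. Springer, 1985.

[25] I. J. Schoenberg, "Metric spaces and completely monotone functions," *Ann. of Math.*, 1938.

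## Appendix

### A. Proof of Theorem 1(b)

The network (3) is admissible. Indeed, $\|\boldsymbol x^{(2)}\|^2/n_2$ is bounded and tends to one in probability, and, given $\boldsymbol x^{(2)}$, the entries of $\boldsymbol g^{(2)}$ are i.i.d. centered Gaussians with this variance. Since the denoisers are bounded, convergence in (5) implies convergence in expectation. If $C=0$, then $\gamma^*=0$ and the constant estimator $\mathbb EX$ suffices. We assume $C>0$ from now on.

*State evolution for Borel channels.* In (4), we interpret $\mathbb E[\partial_gS^{(2)}_{t+1}]$ as $\mathbb E[S^{(2)}_{t+1}Z]/\sigma$, where $Z$ is the noise in (6). By Stein's lemma, this agrees with the usual meaning when $\varphi$ is Lipschitz.

Given $\eta>0$, choose a bounded Lipschitz $\tilde\varphi$ whose output satisfies $\mathbb E\min(1,|Y-\tilde Y|^2)<\eta$ for $G\sim\mathcal N(0,1)$. The conditional law of each entry of $\boldsymbol g^{(2)}$ tends to $\mathcal N(0,1)$ in total variation. Hence $\frac1m\sum_j\min(1,|y_j-\tilde y_j|^2)<\eta$ with probability tending to one. The denoisers and their first derivatives are bounded and Lipschitz. By induction on $t$, the iterates computed from $\boldsymbol y$ and from $\tilde{\boldsymbol y}$ then differ by $O(\sqrt{\eta n})$ in norm. A second induction, using dominated convergence, shows that the state evolution parameters for $\tilde\varphi$ tend to those for $\varphi$ as $\eta\to0$. This proves (5) for $\varphi$.

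*Fisher information.* For $G\sim\mathcal N(0,1)$ and $v\in(0,1]$, let
$$
R_v=(1-v)G+\sqrt{v(1-v)}\,Z'.
$$
Then $R_v\sim\mathcal N(0,1-v)$, and $G-R_v\sim\mathcal N(0,v)$ is independent of $R_v$. If $V$ is the output of any channel with input $G$, define
$$
\mathsf F_V(v)=v^{-2}\,\mathbb E\big[\mathbb E[G-R_v\mid R_v,V]^2\big].
$$
We write $\mathsf F=\mathsf F_Y$ for the channel (6).

**Lemma 1.** *Every $\mathsf F_V$ is nonincreasing. The function $\mathsf F$ is continuous and positive on $(0,1)$, and $\int_0^1\mathsf F=2C$.*

*Proof.* For $v<v'$, couple the variables so that $R_{v'}$, $R_v-R_{v'}$ and $G-R_v$ are independent. Then $\mathbb E[G-R_v\mid R_{v'},G,V]=\frac v{v'}(G-R_{v'})$, and so
$$
\mathbb E\Big[\frac{G-R_{v'}}{v'}\,\Big|\,R_{v'},V\Big]=\mathbb E\Big[\mathbb E\Big[\frac{G-R_v}{v}\,\Big|\,R_v,V\Big]\,\Big|\,R_{v'},V\Big].
$$
Jensen's inequality gives the monotonicity.

The variable $R_v$ is an observation of $G$ at SNR $1/v-1$, and $\mathbb E\,\mathrm{Var}(G\mid R_v,Y)=v-v^2\mathsf F(v)$. Apply Lemma 3 to the law of $G$ and to its conditional laws given $Y$. This shows that $\mathsf F$ is continuous and that
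$$
I(R_v;Y)=I(G;R_v)-I(G;R_v\mid Y)=\tfrac12\int_v^1\mathsf F.
$$
Since $C-I(R_v;Y)=I(G;Y\mid R_v)\le\frac12\log(1+v/\sigma^2)$, letting $v\to0$ gives $\int_0^1\mathsf F=2C$.

If $\mathsf F(v)=0$ for some $v<1$, then $\mathsf F$ vanishes on $[v,1]$, so $R_v$ is independent of $Y$. Taking conditional characteristic functions shows that $G$ is independent of $Y$. This contradicts $C>0$. ∎

*The hidden layer.* For $b\ge0$, let $V_b=\sqrt{b/\delta_1}\,(q_1(G)-c)+Z$, and define
$$
\mathsf E(v,b)=\mathbb E\,\mathrm{Var}(q_1(G)\mid R_v,V_b),\qquad \mathsf G(v,b)=\delta_1\mathsf F_{V_b}(v).
$$
If $v$ decreases or $b$ increases, then $\mathsf E$ cannot increase and $\mathsf G$ cannot decrease. This follows from Lemma 1 and from the fact that a Gaussian observation can be degraded to any lower SNR.

**Lemma 2.** *Fix a profile $\psi$, and let $v\in(0,1]$ and $b,\gamma>0$ satisfy $b\,\psi(\gamma)^2>v$. Then*
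$$
\limsup_{\tau\to\infty}\mathsf E(v,b)\le e(\gamma),\qquad \liminf_{\tau\to\infty}\mathsf G(v,b)\ge\gamma .
$$

*Proof.* The rank $\Xi=\bar\Phi(G)/\rho$ has density $\rho$ on $[0,1/\rho]$, and (3) gives $V_b=\sqrt b\,\tau\psi(\Xi)+Z$. On $\{\Xi\le\bar\gamma\}$ we have
$$
G\ge g_\tau:=\bar\Phi^{-1}(\rho\bar\gamma)=(1-o(1))\tau .
$$
Choose $\lambda\in(\sqrt v,\sqrt b\,\psi(\gamma))$, and then $\theta\in(0,1)$ such that $\lambda^2+\theta^2(1-v)>1$. Consider the events
$$
\mathcal T=\{V_b>\lambda\tau,\ R_v\ge\theta(1-v)\tau\},\qquad \mathcal T_0=\{Z>\lambda\tau,\ R_v\ge\theta(1-v)\tau\}.
$$
We have $\mathcal T\cap\{\Xi>\bar\gamma\}\subset\mathcal T_0$. Since $Z$ and $R_v$ are independent, the Gaussian tail bound gives
$$
\mathbb P(\mathcal T_0)\le\rho^{\lambda^2+\theta^2(1-v)}=o(\rho). \tag{8}
$$
Also, $\mathbb P(\mathcal T\mid\Xi=\xi)\to1$ uniformly for $0<\xi\le\gamma$. In particular, $\mathbb P(\mathcal T)\ge(\gamma-o(1))\rho$.

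Estimate $q_1(G)$ by
$$
c+\rho^{-1/2}\,\mathbf 1_{\mathcal T}\min\{V_b/(\sqrt b\,\tau),\,\psi(0)\}.
$$
On $\mathcal T$, the error is at most $\rho^{-1/2}\min\{|Z|/(\sqrt b\,\tau),\psi(0)\}$. Off $\mathcal T$, it equals $\rho^{-1/2}\psi(\Xi)$. Therefore
$$
\mathsf E(v,b)\le\int_0^{\bar\gamma}\psi(\xi)^2\,\mathbb P(\mathcal T^c\mid\Xi=\xi)\,d\xi+\frac{\bar\gamma}{b\tau^2}+\psi(0)^2\frac{\mathbb P(\mathcal T_0)}\rho\le e(\gamma)+o(1).
$$

Next, $G-R_v=vG-\sqrt{v(1-v)}Z'$, and this variable is independent of $\mathcal T_0$. Splitting according to whether $\Xi\le\bar\gamma$ and using (8), we obtain
$$
\mathbb E[\mathbf 1_{\mathcal T}(G-R_v)]\ge vg_\tau\big(\mathbb P(\mathcal T)-\mathbb P(\mathcal T_0)\big)-\rho\bar\gamma-\mathbb P(\mathcal T_0)=(1-o(1))\,v\tau\,\mathbb P(\mathcal T).
$$
The event $\mathcal T$ is determined by $(R_v,V_b)$, so the Cauchy–Schwarz inequality yields
$$
\mathsf G(v,b)\ge\frac{\delta_1\,\mathbb E[\mathbf 1_{\mathcal T}(G-R_v)]^2}{v^2\,\mathbb P(\mathcal T)}\ge(1-o(1))\frac{\mathbb P(\mathcal T)}\rho\ge\gamma-o(1).\qquad∎
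$$

*Choice of the profile.* Take $0<\gamma_0<\bar\gamma<\gamma^*$ with $\mathrm{mmse}(\gamma_0)<\mathrm{mmse}(\gamma^*)+\varepsilon$. As $I$ is strictly increasing, there is $a>1$ with $aI(\bar\gamma)<\delta C$. By Lemma 1, the equation
$$
\frac\delta2\int_0^{e_*(\xi)}\mathsf F=a\big(I(\bar\gamma)-I(\xi)\big),\qquad0\le\xi\le\bar\gamma,
$$
defines a continuous decreasing function with $e_*(0)<1$ and $e_*(\bar\gamma)=0$. By Lemma 3, on $[0,\bar\gamma)$ we have
$$
\psi_*(\xi)^2:=-e_*'(\xi)=\frac{a\,\mathrm{mmse}(\xi)}{\delta\,\mathsf F(e_*(\xi))}.
$$
The numerator is nonincreasing in $\xi$ and the denominator is nondecreasing. Thus $\psi_*$ is positive, continuous and nonincreasing on $[0,\bar\gamma)$.

Extend $\psi_*$ by zero, and set $\psi(\xi)=\eta^{-1}\int_\xi^{\xi+\eta}\psi_*$. This is a profile, and $\psi\le\psi_*$, so $e\le e_*$. As $\eta\to0$, $\psi\to\psi_*$ uniformly on $[0,\gamma_0]$. Since $a>1$, condition (7) holds on $[0,\gamma_0]$ for small $\eta$. Fix such an $\eta$.

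*Choice of $\tau$.* For $\Delta=\gamma_0/T$, set
$$
v(\xi)=\min\{1,\mathrm{mmse}(\xi)+\Delta\},\qquad b(\xi)=\delta\,\mathsf F(e(\xi))-\Delta .
$$
By (7) and uniform continuity, we can fix an integer $T$ such that $b(\xi)\psi(\xi+2\Delta)^2>v(\xi)$ on $[0,\gamma_0]$. In particular, $\psi(\xi+2\Delta)>0$, so $e(\xi+2\Delta)<e(\xi+\Delta)$. By Lemma 2 with $\gamma=\xi+2\Delta$, we can fix $\tau$ such that
$$
\mathsf E(v(\xi),b(\xi))<e(\xi+\Delta),\qquad \mathsf G(v(\xi),b(\xi))>\xi+\Delta \tag{9}
$$
at the finitely many points $\xi=0,\Delta,\dots,(T-1)\Delta$.

*Choice of the denoisers.* Let $\gamma_t^{(\ell)}$ be the SNR of the observation $X_t^{(\ell)}$ in (4), taken to be zero if that observation vanishes. Put $\bar R_t^{(\ell)}=\mathbb E[G^{(\ell)}\mid R_t^{(\ell)}]$ and
$$
v_t^{(\ell)}=\mathbb E(G^{(\ell)}-\bar R_t^{(\ell)})^2=\min_{s\in\mathbb R}\mathbb E(X^{(\ell)}-s\hat X_t^{(\ell)})^2\le1 .
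$$
This number is positive, because observations at finite SNR do not determine $X^{(\ell)}$. The pair $(G^{(\ell)},\bar R_t^{(\ell)})$ has the law of $(G,R_v)$ with $v=v_t^{(\ell)}$. Stein's lemma gives
$$
\gamma_{t+1}^{(\ell)}=\frac{\delta_\ell\,\mathbb E[S_{t+1}^{(\ell)}(G^{(\ell)}-\bar R_t^{(\ell)})]^2}{(v_t^{(\ell)})^2\;\mathbb E[(S_{t+1}^{(\ell)})^2]} .
$$
Our denoisers are dense in $L^2$ of any probability measure, so they can approximate the relevant conditional expectations. Write $b_t=\delta_1\gamma_t^{(2)}$. By choosing $f_t^{(1)}$, $f_t^{(2)}$, $h_{t+1}^{(1)}$ and $h_{t+1}^{(2)}$ in turn, we can ensure the following four bounds, each up to an arbitrarily small additive loss:
$$
v_t^{(1)}\le\mathrm{mmse}(\gamma_t^{(1)}),\quad v_t^{(2)}\le\mathsf E(v_t^{(1)},b_t),\quad \gamma_{t+1}^{(1)}\ge\mathsf G(v_t^{(1)},b_t),\quad b_{t+1}\ge\delta\,\mathsf F(v_t^{(2)}). \tag{10}
$$

We now choose the denoisers inductively so that
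$$
\gamma_{t+1}^{(1)}\ge t\Delta,\qquad v_t^{(2)}\le e(t\Delta),\qquad 0\le t\le T. \tag{11}
$$
For $t=0$, take $f_0^{(1)}=0$, $f_0^{(2)}=c$ and $h_1^{(1)}=0$. Suppose that (11) holds for some $t<T$. The first and last bounds in (10) allow us to achieve $v_{t+1}^{(1)}\le v(t\Delta)$ and $b_{t+1}\ge b(t\Delta)$. The two middle bounds, the monotonicity of $\mathsf E$ and $\mathsf G$, and the strict inequalities (9) then give (11) for $t+1$.

Thus $\gamma_{T+1}^{(1)}\ge\gamma_0$. A final denoiser $f_{T+1}^{(1)}$ achieves an error below $\mathrm{mmse}(\gamma^*)+\varepsilon$, and (5) completes the proof. ∎

### B. General decoupling theorem

The lower bound uses only two properties of the observation $(\boldsymbol y,\boldsymbol A_1,\dots,\boldsymbol A_L)$ to identify the posterior marginals.

**Assumption 1.** For each $n$, $(P_{\boldsymbol x})_{\boldsymbol x\in\mathbb R^n}$ is a Markov kernel into a standard Borel space, with the following properties.

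(a) For every orthogonal $\boldsymbol O$, there is a bimeasurable bijection of that space which carries $P_{\boldsymbol x}$ to $P_{\boldsymbol O\boldsymbol x}$ for all $\boldsymbol x$.

(b) For a constant $K$ that does not depend on $n$, we have $1+\chi^2(P_{\boldsymbol x}\|P_{\boldsymbol x'})\le\exp(K\|\boldsymbol x-\boldsymbol x'\|^2)$.

We write $[u]$ for the point mass at $u$. Let $\mathcal L_\gamma$ be the law of the random probability measure $\mathbb P(X\in\cdot\mid\sqrt\gamma X+Z)$. All spaces of measures carry the weak topology.

**Theorem 2.** *Under Assumption 1, let $\boldsymbol x\sim P_X^{\otimes n}$ and draw an observation from $P_{\boldsymbol x}$. There are integers $j_n\le\sqrt n$ with the following property. Let $\mathcal O$ consist of the observation and the last $j_n$ entries of $\boldsymbol x$. Let $n'=n-j_n$, and let $\pi_i$ be the conditional law of $x_i$ given $\mathcal O$. Then every subsequence has a further subsequence along which*
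$$
\frac1{n'}\sum_{i=1}^{n'}[\pi_i]\ \to\ \mathcal L_\Gamma\quad\text{in distribution},
$$
*for some random variable $\Gamma\in[0,\infty)$.*

### C. Proof of Theorem 2

*Step 1: pinning.* Partition $[-l,l)$ into dyadic intervals of length $2^{-l}$, and add the two tails. Let $l=l_n\to\infty$ so slowly that there are at most $n$ cells, and let $\tilde x_i$ be the cell of $x_i$. Let $H_j$ be the conditional entropy of $\tilde x_1$ given the observation and the last $j$ entries. It is nonincreasing in $j$ and lies in $[0,\log n]$. With $r=\lfloor n^{1/4}\rfloor$, there is therefore $j_n\in\{0,r,\dots,(r-1)r\}$ such that $H_{j_n}-H_{j_n+r}\le(\log n)/r$.

Assumption 1(a) includes permutation symmetry. For fixed $k\le r$, the chain rule thus gives
$$
\sum_{i\le k}H(\tilde x_i\mid\mathcal O)-H(\tilde x_1,\dots,\tilde x_k\mid\mathcal O)\le k(H_{j_n}-H_{j_n+r})\to0 .
$$
By Pinsker's inequality, for fixed half-open intervals $J_1,\dots,J_k$ with dyadic endpoints,
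$$
\mathbb E\Big|\mathbb P(x_1\in J_1,\dots,x_k\in J_k\mid\mathcal O)-\prod_{i\le k}\pi_i(J_i)\Big|\to0. \tag{12}
$$

*Step 2: likelihood ratios.* For $\boldsymbol u\in\mathbb R^k$, let $\mathbb P_{\boldsymbol u}$ be the law of $\mathcal O$ when the first $k$ entries are set to $\boldsymbol u$ and the others remain i.i.d. By joint convexity of $\chi^2$, these laws inherit Assumption 1(b). They are therefore equivalent to each other and to their mixture $\mathbb P$, the true law of $\mathcal O$. Put $\Lambda(\boldsymbol u)=d\mathbb P_{\boldsymbol u}/d\mathbb P$. Define $\Lambda_i(u)$ in the same way by setting only $x_i=u$, so that $\pi_i(du)=\Lambda_i(u)P_X(du)$.

The following bounds hold for $\Lambda$, and likewise for each $\Lambda_i$, with $K'$ depending only on $K$:
$$
\mathbb E|\Lambda(\boldsymbol u)-\Lambda(\boldsymbol u')|\le K'\|\boldsymbol u-\boldsymbol u'\|, \tag{13}
$$
$$
\sup_n\mathbb E\,\Lambda(\boldsymbol u)^2<\infty,\qquad \lim_{\eta\to0}\sup_n\mathbb P(\Lambda(\boldsymbol u)\le\eta)=0. \tag{14}
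$$
For (13), the $L^1$ distance is at most $\min\{2,\sqrt{\chi^2}\}$. For the second moment, bound $\mathbb P$ below by $\int_B\mathbb P_{\boldsymbol u'}\,dP_X^{\otimes k}(\boldsymbol u')$, where $B$ is a bounded set of positive mass, and use convexity. For the last bound, note that $\mathbb P_{\boldsymbol u}(\Lambda(\boldsymbol u)\le\eta)\le\eta$. By Cauchy–Schwarz, the $\mathbb P_{\boldsymbol u'}$-probability of this event is at most $\min\{1,\sqrt\eta\,e^{K\|\boldsymbol u-\boldsymbol u'\|^2/2}\}$, and we integrate over $\boldsymbol u'$.

Let $\mathcal D$ be a countable dense subset of the support of $P_X$. For $\boldsymbol u\in\mathcal D^k$, we claim that
$$
\Lambda(\boldsymbol u)-\prod_{i\le k}\Lambda_i(u_i)\to0\quad\text{in probability}. \tag{15}
$$
Take intervals $J_i$ of length at most $\eta$ with $u_i$ in their interiors, and divide (12) by $\prod_iP_X(J_i)>0$. This gives (15) with each likelihood ratio replaced by its average over the corresponding interval or box. By (13), each replacement costs $O(\eta)$ in $L^1$, uniformly in $n$. All the factors are tight, so letting $\eta\to0$ proves the claim.

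The variables $(\pi_i,(\Lambda_i(u))_{u\in\mathcal D})$, $i\le n'$, are exchangeable. They are tight, with the ratios taking values in $(0,\infty)$, by (14) and because $\mathbb E\pi_i=P_X$. Apply Lemma 4 and keep the same symbols for the limiting variables. These are i.i.d. given a random measure $\omega$. It remains to show that, given $\omega$, the law of $\pi_1$ is $\mathcal L_\Gamma$ for some $\Gamma=\Gamma(\omega)$.

*Step 3: Hellinger transforms.* For a finitely supported probability measure $\mu$ on $\mathcal D$, define in the limit
$$
\mathcal A(\mu)=\mathbb E\Big[\prod_u\Lambda_1(u)^{\mu(u)}\,\Big|\,\omega\Big].
$$
Almost surely, this is positive and finite for all $\mu$, since the product is at most $\sum_u\mu(u)\Lambda_1(u)$.

Fix positive weights $\theta_1,\dots,\theta_p$ that sum to one. For $\boldsymbol U\in\mathbb R^{k\times p}$ with columns $\boldsymbol u_1,\dots,\boldsymbol u_p$, define at finite $n$
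$$
\mathcal A_n(\boldsymbol U)=\mathbb E\prod_{s\le p}\Lambda(\boldsymbol u_s)^{\theta_s}=\int\prod_{s\le p}(d\mathbb P_{\boldsymbol u_s})^{\theta_s}\le1 .
$$
The integral does not depend on the dominating measure. By Assumption 1(a), applied to orthogonal maps of the first $k$ coordinates, it depends on $\boldsymbol U$ only through $\boldsymbol U^T\boldsymbol U$.

If the entries of $\boldsymbol U$ lie in $\mathcal D$, put
$$
\Pi(\boldsymbol U)=\prod_{i\le k}\mathcal A\Big(\sum_s\theta_s[U_{is}]\Big).
$$
By (15), uniform integrability from (14), and conditional independence, we have $\mathcal A_n(\boldsymbol U)\to\mathbb E\,\Pi(\boldsymbol U)$.

Suppose that $\boldsymbol U,\boldsymbol U'\in\mathcal D^{k\times p}$ have the same Gram matrix. Stack $\boldsymbol U$ on $\boldsymbol U$, $\boldsymbol U$ on $\boldsymbol U'$, and $\boldsymbol U'$ on $\boldsymbol U'$. The three resulting matrices again share a Gram matrix, so
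$$
\mathbb E\,\Pi(\boldsymbol U)^2=\mathbb E\,\Pi(\boldsymbol U)\Pi(\boldsymbol U')=\mathbb E\,\Pi(\boldsymbol U')^2\le1 .
$$
Expanding the square of the difference gives
$$
\Pi(\boldsymbol U)=\Pi(\boldsymbol U')\quad\text{almost surely}. \tag{16}
$$
Taking $p=1$ and $k=1,2$ also gives $\mathbb E\mathcal A([u])=\mathbb E\mathcal A([u])^2=1$. Hence $\mathcal A([u])=1$ almost surely.

*Step 4: $\log\mathcal A$ is quadratic.* Fix a finite set $\mathcal F\subset\mathcal D$ and a probability measure $\mu$ on $\mathcal F$ with positive rational masses. Choose $a_j,a_j'\in\mathcal F$ for $j=1,2,3$, and a small rational $t>0$. We use $p=3+|\mathcal F|$ columns. The first three have weight $t$, and the column indexed by $u\in\mathcal F$ has weight $\mu(u)-t\,|\{j:a_j=u\}|$.

For each $\beta\in\{0,1\}^3$, form a row as follows. Its $j$-th entry is $a_j$ if $\beta_j=0$ and $a_j'$ if $\beta_j=1$, and its entry in column $u$ is $u$. Let $\boldsymbol U$ consist of the four rows with $|\beta|$ even, and $\boldsymbol U'$ of the four with $|\beta|$ odd. In either group, any two bits take each of their four joint values exactly once. Thus $\boldsymbol U$ and $\boldsymbol U'$ have the same Gram matrix, and (16) becomes
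$$
\sum_{\beta\in\{0,1\}^3}(-1)^{|\beta|}\log\mathcal A\Big(\mu+t\sum_{j=1}^3\beta_j([a_j']-[a_j])\Big)=0 .
$$
These countably many identities hold simultaneously, almost surely.

Being a log-Laplace transform, $\log\mathcal A$ is smooth inside the simplex of probability measures on $\mathcal F$. By dominated convergence, it is continuous on the closed simplex. Dividing by $t^3$ and letting $t\to0$ shows that all its third derivatives vanish. It is therefore a polynomial of degree at most two, and it vanishes at the vertices. Consequently,
$$
\log\mathcal A(\mu)=-\frac14\sum_{u,u'}d(u,u')\mu(u)\mu(u'),\qquad d(u,u'):=-8\log\mathcal A\big(\tfrac12[u]+\tfrac12[u']\big). \tag{17}
$$
The Cauchy–Schwarz inequality gives $d\ge0$.

*Step 5: identification of $d$.* Fix a nonzero $u_0\in\mathcal D$. Consider the real sequences that equal $u_0$ from some index on. For two such sequences, let
$$
B(\boldsymbol u,\boldsymbol u')=\lim_k\lim_n\ \mathbb E\sqrt{\Lambda(\boldsymbol u_{1:k})\Lambda(\boldsymbol u'_{1:k})},
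$$
where the limits are taken along fixed nonprincipal ultrafilters, with $n$ in our subsequence. The kernel $B$ is positive semidefinite and equals one on the diagonal. By (13) and Cauchy–Schwarz, moving one argument by $\eta$ changes the expectation by at most $\sqrt{K'\eta}$, uniformly in $k$ and $n$.

We have $\|\boldsymbol u_{1:k}\|=|u_0|\sqrt k+o(1)$, and the component of $(\boldsymbol u'-\boldsymbol u)_{1:k}$ along $\boldsymbol u_{1:k}$ is $O(k^{-1/2})$. Hence an orthogonal map of $\mathbb R^k$ takes the two truncated sequences to within $o(1)$ of
$$
|u_0|\sqrt k\,\boldsymbol e_1\qquad\text{and}\qquad|u_0|\sqrt k\,\boldsymbol e_1+\|\boldsymbol u-\boldsymbol u'\|\,\boldsymbol e_2 .
$$
It follows that $B$ is a continuous function of $\|\boldsymbol u-\boldsymbol u'\|$. Lemma 5 provides a probability measure $\nu$ on $[0,\infty)$ such that
$$
B(\boldsymbol u,\boldsymbol u')=\int e^{-\gamma\|\boldsymbol u-\boldsymbol u'\|^2/8}\,\nu(d\gamma).
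$$
If the entries lie in $\mathcal D$, Step 3 also gives $B(\boldsymbol u,\boldsymbol u')=\mathbb E\exp(-\frac18\sum_id(u_i,u_i'))$.

Let the pair $(u_i,u_i')$ equal $(a,a')$ at $j$ indices, $(b,b')$ at $j'$ indices, and $(u_0,u_0)$ elsewhere. As $j$ and $j'$ vary, we find that the bounded random vectors
$$
\big(e^{-d(a,a')/8},\,e^{-d(b,b')/8}\big)\qquad\text{and}\qquad\big(e^{-\gamma(a-a')^2/8},\,e^{-\gamma(b-b')^2/8}\big),\quad\gamma\sim\nu,
$$
have the same joint moments, and hence the same law. Thus $d(a,a')/(a-a')^2$ is almost surely the same for all distinct $a,a'\in\mathcal D$. Call this value $\Gamma$. Then (17) reads
$$
\mathcal A(\mu)=\exp\big(-\tfrac\Gamma2\mathrm{Var}(\mu)\big). \tag{18}
$$

*Step 6: the posterior.* Condition on $\omega$, and tilt the law by the density $\Lambda_1(u_0)$. Under the tilted law, $\mathcal A$ gives the Laplace transform, on an open set, of any finite family of the variables $\log(\Lambda_1(u)/\Lambda_1(u_0))$ with $u\ne u_0$. By (18), this is also the Laplace transform of the family $(u-u_0)\Theta-\Gamma(u^2-u_0^2)/2$, where $\Theta\sim\mathcal N(\Gamma u_0,\Gamma)$. By uniqueness of Laplace transforms, there is a variable $\Theta$ with this tilted law such that
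$$
\Lambda_1(u)=\Lambda_1(u_0)\exp\big((u-u_0)\Theta-\tfrac\Gamma2(u^2-u_0^2)\big),\qquad u\in\mathcal D. \tag{19}
$$
This formula extends $\Lambda_1$ to a bounded continuous function on $\mathbb R$.

Let $f$ be bounded and continuous, and let $\zeta:\mathbb R\to\mathcal D$ be a Borel map with finitely many values. At finite $n$, (13) gives
$$
\mathbb E\Big|\int f\,d\pi_1-\int f(u)\Lambda_1(\zeta(u))\,P_X(du)\Big|\le K'\|f\|_\infty\,\mathbb E|X-\zeta(X)| .
$$
By Fatou's lemma, the inequality passes to the limit in $n$. Letting $\zeta(X)\to X$ in $L^1$ shows that $\pi_1(du)=\Lambda_1(u)P_X(du)$ also holds for the limiting variables.

Since $\pi_1$ has mass one, (19) determines $1/\Lambda_1(u_0)$ as the $P_X$-integral of the exponential factor. That factor is the density of $\mathcal N(\Gamma u,\Gamma)$ with respect to $\mathcal N(\Gamma u_0,\Gamma)$. Removing the tilt therefore shows that, given $\omega$, $\Theta$ has the law of $\Gamma X+\sqrt\Gamma Z$. Moreover, $\pi_1(du)\propto e^{u\Theta-\Gamma u^2/2}P_X(du)$. Hence $\pi_1$ has conditional law $\mathcal L_\Gamma$, and Lemma 4 completes the proof. ∎

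### D. Proofs of Theorem 1(a) and Corollary 1

*Verification of Assumption 1.* Condition on the event that all the operator norms obey their bound. This preserves admissibility, and it suffices to prove the claim on this event because its probability tends to one. Let $P_{\boldsymbol x}$ be the law of $(\boldsymbol y,\boldsymbol A_1,\dots,\boldsymbol A_L)$ given $\boldsymbol x$. The map $\boldsymbol A_1\mapsto\boldsymbol A_1\boldsymbol O^T$ gives Assumption 1(a).

For fixed matrices and hidden noise, $\boldsymbol x\mapsto\boldsymbol g^{(L)}$ is Lipschitz, with a constant that does not depend on $n$. Gaussian laws with means $\boldsymbol g,\boldsymbol g'$ and covariance $\sigma^2\boldsymbol I$ satisfy $1+\chi^2=\exp(\|\boldsymbol g-\boldsymbol g'\|^2/\sigma^2)$. Data processing now gives Assumption 1(b).

Take a subsequence along which the error tends to its lower limit, and refine it using Theorem 2. We will show that $\Gamma\le\gamma^*$ almost surely.

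*The information density.* Let $Q$ be the law of $Y$ when $G\sim\mathcal N(0,1)$. The density of $\mathcal N(g,\sigma^2)$ with respect to $\mathcal N(0,1+\sigma^2)$ is positive, continuous in $g$, and at most $e^{c_1+g^2/2}$, where $c_1=\frac12\log(1+\sigma^{-2})$. Its conditional expectation given $Y=y$ is the density $w(g,y)$ of the channel (6) with respect to $Q$, which has the same three properties. Put $\imath=\log w$, so that $C=\mathbb E\,\imath(G,Y)$. We claim that
$$
\mathbb E\Big(\frac1m\sum_{j\le m}\imath(g_j^{(L)},y_j)-C\Big)_+\to0. \tag{20}
$$

The vector $\boldsymbol g^{(L)}$ is spherically symmetric and has unit power. It can thus be coupled with a standard Gaussian vector at expected squared distance $o(m)$. Empirical averages of continuous functions of at most quadratic growth then converge in $L^1$ to their Gaussian means.

Let $\imath_M$ be $\imath$ clipped to $[-M,M]$. Then
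$$
\imath(g,y)\le\imath_M(g,y)+(c_1+g^2/2-M)_+ .
$$
The outputs are independent given $\boldsymbol g^{(L)}$, and $g\mapsto\int\imath_M(g,y)w(g,y)\,Q(dy)$ is bounded and continuous. So the empirical average of the right side converges in $L^1$ to a constant. This constant tends to $C$ as $M\to\infty$, which proves (20).

*The bound on $\Gamma$.* Given the matrices and the revealed entries, the remaining signal entries and the hidden noise vectors have a product prior. Their posterior has density $\prod_jw(g_j^{(L)},y_j)/\mathcal Z$ with respect to it. Here $\mathcal Z$ is the conditional density of $\boldsymbol y$ with respect to $Q^{\otimes m}$, so $\mathbb E(-\log\mathcal Z)_+\le\mathbb E[1/\mathcal Z]=1$. Relative entropy with respect to a product measure is superadditive, which gives
$$
\sum_{i\le n'}\mathrm{KL}(\pi_i\|P_X)\le\mathbb E\Big[\sum_{j\le m}\imath(g_j^{(L)},y_j)\,\Big|\,\mathcal O\Big]-\log\mathcal Z .
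$$
Together with (20), this yields
$$
\mathbb E\Big(\frac1{n'}\sum_{i\le n'}\mathrm{KL}(\pi_i\|P_X)-\delta C\Big)_+\to0 .
$$

The maps $\pi\mapsto\mathrm{KL}(\pi\|P_X)$ and $\pi\mapsto\mathrm{Var}(\pi)=\frac12\iint(u-u')^2\,d\pi\,d\pi$ are nonnegative and lower semicontinuous. Their integrals against $\mathcal L_\gamma$ are $I(\gamma)$ and $\mathrm{mmse}(\gamma)$. By Theorem 2 and the portmanteau theorem, $\mathbb E(I(\Gamma)-\delta C)_+=0$. Hence $\Gamma\le\gamma^*$ almost surely. Since $\hat{\boldsymbol x}$ is a function of $\mathcal O$, along our subsequence we have
$$
\lim\tfrac1n\mathbb E\|\boldsymbol x-\hat{\boldsymbol x}\|^2\ge\liminf\ \mathbb E\,\frac1{n'}\sum_{i\le n'}\mathrm{Var}(\pi_i)\ge\mathbb E\,\mathrm{mmse}(\Gamma)\ge\mathrm{mmse}(\gamma^*).
$$
This proves Theorem 1(a). ∎

*Proof of Corollary 1.* For discrete $X$, we have $I(\gamma)\le H(X)$ for all $\gamma$, which gives the first claim.

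Suppose that $0<\gamma^*<\infty$. Let $V=\sqrt{\gamma^*}X+Z$ and $\hat X=f(V)=\mathbb E[X\mid V]$. The function $f$ is smooth and strictly increasing, so $I(X;\hat X)=\delta C$. Hence $\mathrm{mmse}(\gamma^*)\ge D_X(\delta C)$. For Gaussian $X$, both sides equal $\mathrm{Var}(X)e^{-2\delta C}$.

Conversely, assume equality. The function $D_X$ is convex, positive at $\delta C$, and tends to zero, so it has a subgradient $-1/s<0$ at $\delta C$. The channel $X\to\hat X$ therefore minimizes $I(X;\hat X)+s\,\mathbb E(X-\hat X)^2$. By the Gibbs variational principle, for $P_X$-almost every $u$, the law of $\hat X$ given $X=u$ has density proportional to $e^{-s(u-\hat x)^2}$ with respect to the law of $\hat X$. Computing the likelihood ratio between two such values of $u$ in terms of $\hat X$ and in terms of $V$ shows that $2sf(v)-\sqrt{\gamma^*}\,v$ is constant. The density $p$ of $V$ satisfies $(\log p)'(v)=\sqrt{\gamma^*}f(v)-v$, which is then affine. Thus $V$ is Gaussian, and so is $X$. ∎

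### E. Useful lemmas

**Lemma 3** ([22], [23]). *For any input with finite variance, $\mathrm{mmse}$ is continuous and nonincreasing on $[0,\infty)$, tends to zero at infinity, and satisfies $I(\gamma)=\frac12\int_0^\gamma\mathrm{mmse}$. It is positive on $[0,\infty)$ if the input is non-constant.*

**Lemma 4** (de Finetti's theorem and [24, Section 7]). *Let $(\xi_{n,i})_{i\le n'}$ be exchangeable variables in a Polish space, with $n'\to\infty$ and with $(\xi_{n,1})_n$ tight. Along a subsequence, their empirical measure converges in distribution to a random probability measure $\omega$, and their finite-dimensional laws converge to those of a sequence that is i.i.d. with law $\omega$ given $\omega$.*

**Lemma 5** (Schoenberg [25]). *Let $f:[0,\infty)\to\mathbb R$ be continuous with $f(0)=1$. If $f(\|\boldsymbol u-\boldsymbol u'\|^2)$ is a positive semidefinite kernel on $\mathbb R^k$ for every $k$, then $f$ is the Laplace transform of a probability measure on $[0,\infty)$.*
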